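# Integrity Checking in Deductive Databases with Guaranteed Reuse of Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decker checks an integrity constraint by storing its proof and repairing it after each update. He shows that the verdict is correct if the repair terminates, but gives no bound on how much of the proof is replaced. We give a randomized procedure that is correct in the same sense and has such a bound. Assume that the updates use clauses from a known finite pool and do not depend on the random choices. Then the expected number of proof nodes created is within a factor $O(h^2\log(bh))$ of the number created by any sequence of proofs of height at most $h$, even one chosen with knowledge of all updates. Here $b$ bounds the branching of the search space down to depth $h$, and the procedure need not know $h$. For $b\ge h^3$ this factor is optimal up to a constant. Deterministic procedures lose a factor $b^{\Omega(h)}$ in the worst case.

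# 1 Introduction

A knowledge base is revised many times, and its integrity constraints must hold after every revision. Most revisions touch only a small part of the reason why a constraint holds. It is therefore natural to keep that reason, in the form of a proof, and to change it as little as possible.

[Decker, 1994] develops this idea for SLDNF proofs. His main result (Satz 8.5.1) says that if his repair algorithm terminates, it returns a new proof tree exactly when the updated database satisfies the constraint. The purpose of the method is to reuse large parts of the old proof, but the theorem does not address reuse. In fact the algorithm can replace nodes after every update although one fixed proof is valid throughout (Chapter 4).

We strengthen the theorem by adding a guarantee of reuse. Our procedure works for stratified databases whose clauses come from a known finite pool. Recursion, function symbols and updates of rules are allowed. It has the following properties (Theorem 7.1.1).

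1. It terminates whenever the constraint has an SLDNF refutation or a finitely failed SLDNF tree, under any safe selection of literals. A variant for strict function-free databases over a fixed finite domain always terminates.
2. When it terminates, it returns a proof tree exactly if the constraint is satisfied.
3. On every update sequence fixed in advance, and for all $h$ at once, it creates in expectation at most $O(h^2\log(bh))$ times as many nodes as the best sequence of proof trees of height at most $h$. Here $b$ bounds the branching down to depth $h$.

For a fixed non-recursive function-free rule set over $n$ constants, the factor is $O(\log n)$.

We also prove worst-case lower bounds of $\Omega(\min\{h^2\log b,\,b\})$ for randomized procedures and $b^{\Omega(h)}$ for deterministic ones (Theorem 7.2.1). So for $b\ge h^3$ the best possible factor is $\Theta(h^2\log b)$.

## 1.1 Outline

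- Chapter 2 fixes the terminology and the cost measure.
- Chapter 3 discusses earlier work.
- Chapter 4 explains the difficulty with an example.
- Chapter 5 builds the maintenance procedure for an arbitrary AND-OR graph.
- Chapter 6 represents proofs from a database in such graphs.
- Chapter 7 proves the main theorem and the lower bounds.
- Chapter 8 lists open questions.

## 1.2 Scope

The guarantee concerns the number of changes to the stored proof. We do not claim faster updates than existing methods. Our proof trees keep a separate node for each instance of a subgoal, whereas Decker groups instances into sets of substitutions. All costs refer to our representation.

# 2 Foundations

## 2.1 Deductive databases

We use the terminology of [Lloyd, 1987]. A *pool* $U$ is a finite set of normal clauses. A *database* is a stratified subset $D\subseteq U$. An update may add and delete any number of facts and rules. A database is *strict* if no predicate depends on another both through an even and through an odd number of negations.

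As usual, the constraint has been translated into clauses for a propositional atom $ic$. The database *satisfies* the constraint if $comp(D)\models ic$, where $comp(D)$ is the completion of $D$.

A literal is *executable* if it is positive or ground. A selection of literals is *safe* if it selects only executable ones. We use two classical results.

- SLDNF resolution with safe selection is sound. A refutation of $D\cup\{\leftarrow ic\}$ implies $comp(D)\models ic$, and a finitely failed tree implies $comp(D)\models\neg ic$ [Lloyd, 1987, §15].
- The completion of a stratified program has a model [Apt et al., 1988].

## 2.2 AND-OR graphs and proof trees

**Definition 2.2.1 (AND-OR graph).** An *AND-OR graph* is a directed graph whose nodes are AND nodes, OR nodes and *tests*. A test has the form $[C\in D]$ or $[C\notin D]$ with $C\in U$, and has no successors. Every node $v$ has finitely many successors and an integer weight $w(v)\ge1$. Types, successors and weights are computable. The graph may be infinite and may have cycles.

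**Definition 2.2.2 (Proof tree).** A *proof tree* for $v$ is a finite tree obtained by starting at $v$ and unfolding all successors of each AND node and exactly one successor of each OR node. It is *valid* in $D$ if all its tests hold. Its *height* is the number of edges on a longest branch.

Thus an OR node without successors occurs in no proof tree. We identify a node of a proof tree with the path leading to it, so a proof tree is a set of paths. A path has the weight of its last node, and $w(P)$ is the total weight of a set $P$ of paths.

**Definition 2.2.3 (History, cost).** Let $D_1,D_2,\dots$ be databases. A *history* for $v$ on $[s,t]$ is a sequence $P_s,\dots,P_t$ of proof trees for $v$ with $P_\tau$ valid in $D_\tau$. Its *cost* is
$$\operatorname{cost}(P_s,\dots,P_t)=\sum_{\tau=s}^t w(P_\tau\setminus P_{\tau-1}),\qquad P_{s-1}=\emptyset .$$
We write $F_v(s,t)$ for the least cost of such a history, and put $F_v(s,t)=\infty$ if there is none.

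With unit weights the cost is the number of nodes created, and it also bounds the number of nodes deleted. Every node of $P_{s'}$ was created at some time in $[s,s']$. Hence
$$F_v(s',t')\le F_v(s,t)\qquad\text{for } s\le s'\le t'\le t. \tag{1}$$

# 3 Existing Approaches

## 3.1 Integrity checking and view maintenance

The methods of [Nicolas, 1982] and [Lloyd et al., 1987] determine which instances of a constraint an update can affect, and evaluate those again. View maintenance algorithms update the set of derived facts [Gupta et al., 1993; Motik et al., 2019].

Reasons for derived facts are stored in truth maintenance [Doyle, 1979; Apt and Pugin, 1987] and in the AND-OR trees of [Griefahn and Lüttringhaus, 1990]. [Decker, 1994] stores a complete proof of the constraint and repairs it locally. We know of no result in this line that compares the changes made with the least possible changes.

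## 3.2 Competitive analysis

Maintaining a proof is a metrical task system [Borodin et al., 1992] whose states are the proof trees. With $M$ states, the randomized ratio $O(\log^2M)$ is achievable [Bubeck et al., 2021] and cannot be improved in general [Bubeck et al., 2023]. However, a universal constraint with two proofs for each of $n$ objects has $2^n$ proof trees, so this bound is $O(n^2)$.

For tree metrics of depth $h$, [Bubeck et al., 2021] obtain $O(h\log M)$. This is the closest earlier upper bound. It gives $O(h^2\log b)$ when proofs are single branches, that is, when no AND node branches.

[Bhattacharya et al., 2023] compare the number of changes with the offline optimum for packing and covering problems. Their constraints have nonnegative coefficients. The requirement that a chosen OR node has a chosen successor is not of this form.

## 3.3 Discussion

The new difficulty is the nesting of choices and conjunctions when alternative subproofs differ greatly in size. We borrow four ideas.

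- Recursive combination of online algorithms comes from unfair task systems [Bartal et al., 1997; Seiden, 1999; Fiat and Mendel, 2003].
- Keeping a choice with probability equal to the ratio of its new and old weight is the rule of [Geulen et al., 2010].
- Using one copy of an algorithm for each starting time is familiar from [Hazan and Seshadhri, 2009].
- Our randomized lower bound adapts the random race between two branches, and the notion of an escape price, from [Bubeck et al., 2023, §3]. We replace their paths by conjunctions, and run a tournament among $b$ branches to gain the factor $\log b$.

The main new ingredient is the rule for OR nodes in Lemma 5.2.2.

# 4 The Approach: An Example

The following clauses say that every ward is staffed.
$$\begin{aligned}
ic&\leftarrow\neg gap & staffed(X)&\leftarrow onCall(X,Y)\\
gap&\leftarrow ward(X)\wedge\neg staffed(X)\qquad & staffed(X)&\leftarrow resident(X,Y)
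\end{aligned}$$
The facts $ward(east)$ and $resident(east,carl)$ are always present. Each update replaces $onCall(east,ann)$ by $onCall(east,ben)$, or the reverse.

Suppose the stored proof uses the doctor on call. After an update, Decker's algorithm removes the proof of $staffed(east)$ and asks the inference engine for another. With Prolog's clause order it again obtains the doctor on call. So $t$ updates cause $t$ repairs, although the proof through Carl needs none.

A good procedure must therefore sometimes give up a clause that still yields a proof. It must not do so too readily, since the alternative proof may be large.

We attach to each subgoal and each starting time an *account*, which bounds the expected cost of maintaining that subgoal since that time. If an update raises the account of the current alternative at an OR node from $a$ to $a'$, the alternative is kept with probability $(a/a')^p$, for a suitable exponent $p$. Otherwise a new one is drawn.

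Losing a constant factor at every OR node would give a bound exponential in $h$. We avoid this by keeping every account at least $K$ times the expected weight of its proof. Switching is then cheap relative to the accounts, and an OR node loses only a factor $1+O(1/h)$. The factor $K=O(h^2\log(bh))$ is paid only once.

# 5 Composition of Runs

Fix an AND-OR graph and a sequence $D_1,D_2,\dots$. Everything constructed for time $t$ depends only on $D_1,\dots,D_t$ and on random choices. We use the conventions $1/\infty=0$ and $0\cdot\infty=0$.

## 5.1 Runs and their mixtures

**Definition 5.1.1 (Run).** Let $K\ge1$. A *$K$-run* for $v$ with start $s$ consists of non-random numbers
$$0=a(s-1)\le a(s)\le a(s+1)\le\dots\le\infty,$$
called its *account*, and of random proof trees $P_t$ for $v$. The run is *alive* at time $t\ge s$ if $a(t)<\infty$. At every such time $P_t$ is valid in $D_t$ and, with $P_{s-1}=\emptyset$,
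$$\mathbb E\,w(P_t\setminus P_{t-1})\le a(t)-a(t-1), \tag{R1}$$
$$\mathbb E\,w(P_t)\le a(t)/K. \tag{R2}$$

By (R2), $a(t)\ge K\ge1$ for $t\ge s$. To *stop* a run means to set its account to $\infty$ from then on.

The next lemma combines runs. They may have different roots, and trees with different roots are disjoint.

**Lemma 5.1.1 (Mixing).** For each index $e$, let a $K_e$-run with account $a_e$ and an integer $p_e\ge2$ be given. For $t\ge s$, let $q(t)$ be a non-random, finitely supported probability vector on the runs alive at time $t$, and put $q(s-1)=0$. Let $0\le\tilde q_e(t)\le q_e(t)$ be non-random numbers such that $\tilde q_e(t)=0$ if $q_e(t-1)=0$, and otherwise
$$\tilde q_e(t)\le q_e(t-1)\left(\frac{a_e(t-1)}{a_e(t)}\right)^{p_e}. \tag{2}$$
Put $\Phi(t)=\sum_e q_e(t)a_e(t)/(p_e-1)$. Then one can choose valid trees $P_t$ online so that $\mathbb E\,w(P_t)\le\sum_e q_e(t)a_e(t)/K_e$ and
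$$\mathbb E\,w(P_t\setminus P_{t-1})+\Phi(t)-\Phi(t-1)\le\sum_e\bigl(q_e(t)-\tilde q_e(t)\bigr)\,a_e(t)\left(\frac1{p_e-1}+\frac1{K_e}\right). \tag{3}$$

**Proof.** We always follow a copy of one run. If this is a copy of run $e$ at time $t-1$, keep it with probability $\tilde q_e(t)/q_e(t-1)$. Otherwise, and also at time $s$, draw an index $e$ with probability proportional to $q_e(t)-\tilde q_e(t)$, and follow a new independent copy of that run.

By induction, the index at time $t$ has distribution $q(t)$. Index $e$ is kept with probability $\tilde q_e(t)$ and newly drawn with probability $q_e(t)-\tilde q_e(t)$. These choices do not depend on the trees of the copies. So (R2) gives the bound on $\mathbb E\,w(P_t)$, and (R1) and (R2) give
$$\mathbb E\,w(P_t\setminus P_{t-1})\le\sum_{e:\,\tilde q_e(t)>0}\tilde q_e(t)\bigl(a_e(t)-a_e(t-1)\bigr)+\sum_e\bigl(q_e(t)-\tilde q_e(t)\bigr)\frac{a_e(t)}{K_e}.$$

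Take $e$ with $\tilde q_e(t)>0$, and write $p=p_e$ and $\theta=a_e(t-1)/a_e(t)$. The inequality of arithmetic and geometric means gives $\theta^{p-1}(p-(p-1)\theta)\le1$. With (2) we obtain
$$(p-1)\tilde q_e(t)\bigl(a_e(t)-a_e(t-1)\bigr)+\tilde q_e(t)a_e(t)=\tilde q_e(t)a_e(t)\bigl(p-(p-1)\theta\bigr)\le q_e(t-1)a_e(t-1).$$
The first sum above is therefore at most
$$\Phi(t-1)-\sum_e\frac{\tilde q_e(t)a_e(t)}{p_e-1}=\Phi(t-1)-\Phi(t)+\sum_e\frac{(q_e(t)-\tilde q_e(t))\,a_e(t)}{p_e-1}.$$
This proves (3). ∎

## 5.2 AND nodes and OR nodes

Fix integers $h\ge1$ and $b\ge2$, and put
$$\varepsilon=\frac1h,\quad \alpha=(1+\varepsilon)(1+2\varepsilon),\quad p=2+hj,\quad K=ph,\quad W=b^{h+2},\quad \Lambda=42KW.$$
Here $j$ is the least positive integer with $2^j\ge bhp(1+\log_2\Lambda)$. The right side is at most $(bh)^{O(1)}j^2$. Hence $j=O(\log(bh))$ and
$$K=O(h^2\log(bh)).$$
Using $(1+\varepsilon)^h\ge2$, we also have
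$$\frac1{p-1}\le\varepsilon,\qquad\frac{p-1}K\le\varepsilon,\qquad bp(1+\varepsilon)^{2-p}(1+\ln\Lambda)\le\varepsilon,\qquad \alpha^h\le \exp(3)<21. \tag{4}$$

**Definition 5.2.1 (Good node).** Let $c\ge K$. A node $v$ is *$c$-good* if, for every start $s$, it has a $K$-run whose account $a_v(s,t)$ satisfies the following for all $t\ge s$.

- Either $a_v(s,t)\le\Lambda$ or $a_v(s,t)=\infty$.
- If $cF_v(s,t)\le\Lambda$, then $a_v(s,t)\le cF_v(s,t)$.

A $c$-good node is $c'$-good for every $c'\ge c$. The first condition can always be enforced by stopping the run when its account exceeds $\Lambda$. Since accounts are nondecreasing, this preserves the second condition. So we only verify the second.

**Lemma 5.2.1 (Tests and AND nodes).** Tests are $K$-good. An AND node whose successors are all $c$-good is $c$-good.

**Proof.** For a test $v$, use the account $Kw(v)$ and stop when the test first fails. This account equals $KF_v(s,t)$.

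For an AND node $v$, place runs for all successors $u$, each with start $s$, below $v$. Use the account $Kw(v)+\sum_u a_u(s,t)$. Conditions (R1) and (R2) follow by summation. Goodness follows from $F_v(s,t)=w(v)+\sum_uF_u(s,t)$. ∎

**Lemma 5.2.2 (OR nodes).** An OR node $v$ with at most $b$ successors, all of them $c$-good, is $\alpha c$-good.

**Proof.** Fix the start $s$. We mix the runs $e=(u,\sigma)$, where $u$ is a successor and $\sigma\ge s$ is a start. All have $p_e=p$ and $K_e=K$.

*Step 1: the distribution.* We define numbers $0=V_{s-1}\le V_s\le\cdots$. Suppose they are known up to $V_{t-1}$. For $0\le y<V_{t-1}$, let $\sigma(y)$ be the index $\sigma$ with $V_{\sigma-1}\le y<V_\sigma$. For $y\ge V_{t-1}$, let $\sigma(y)=t$.

For $z\ge V_{t-1}$ and $s\le\sigma\le t$, put
$$m_{u,\sigma}(z)=\int_{\{0\le y<z\,:\,\sigma(y)=\sigma\}}\frac{p\,(z-y)^{p-1}}{a_u(\sigma,t)^p}\,dy,\qquad M(z)=\sum_{u,\sigma}m_{u,\sigma}(z).$$
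These functions are continuous and nondecreasing. Let $V_t$ be the least $z\ge V_{t-1}$ with $M(z)=1$. If there is none, or if $V_t>\Lambda$, stop the run. Otherwise put
$$q_e(t)=m_e(V_t),\qquad\tilde q_e(t)=m_e(V_{t-1}).$$

Compare $m_e(V_{t-1})$ with the integral that defined $q_e(t-1)$. For $\sigma<t$ they differ only in that $a_u(\sigma,t)$ replaces $a_u(\sigma,t-1)$. For $\sigma=t$ we have $m_e(V_{t-1})=0$. Hence $M(V_{t-1})\le1$, and the hypotheses of Lemma 5.1.1 hold. The run for $v$ places the resulting mixture below $v$.

*Step 2: an estimate.* Suppose the run has not been stopped at time $t$, and let $V_{t-1}\le z\le V_t$. Then $M(z)\le1$ and $z\le\Lambda$. Write $\rho_u(y)=(z-y)/a_u(\sigma(y),t)$, and define
$$S(z)=\sum_{u,\sigma}m_{u,\sigma}(z)\,a_u(\sigma,t)=\sum_u\int_0^zp\,\rho_u^{p-1}\,dy,\qquad J(z)=\sum_u\int_0^z\frac{p\,\rho_u^{p-1}}{z-y}\,dy.$$
Then
$$M(z)=\sum_u\int_0^z\frac{p\,\rho_u^{p}}{z-y}\,dy,\qquad S(z)\le zJ(z),\qquad S'(z)=(p-1)J(z).$$

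We split the integrals in $J(z)$ into two parts.

- Where $\rho_u\ge1/(1+\varepsilon)$, we have $\rho_u^{p-1}\le(1+\varepsilon)\rho_u^p$. This part contributes at most $(1+\varepsilon)M(z)\le1+\varepsilon$.
- Elsewhere $\rho_u^{p-1}\le(1+\varepsilon)^{2-p}\min\{1,z-y\}$, because accounts are at least $1$. Since $\int_0^z\min\{1,x\}\,dx/x\le1+\ln\Lambda$, this part contributes at most $\varepsilon$ by (4).

So $J(z)\le1+2\varepsilon$, and therefore
$$S(V_t)\le(1+2\varepsilon)V_t,\qquad S(V_t)-S(V_{t-1})\le(p-1)(1+2\varepsilon)(V_t-V_{t-1}). \tag{5}$$

*Step 3: the account.* We have $\Phi(t)=S(V_t)/(p-1)$. For $t\ge s$ define
$$a_v(s,t)=Kw(v)+\alpha V_t-\Phi(t).$$
By (4) and (5), the right side of (3) is
$$\bigl(S(V_t)-S(V_{t-1})\bigr)\left(\frac1{p-1}+\frac1K\right)\le\alpha(V_t-V_{t-1}).$$
The node $v$ itself is created only at time $s$, and $Kw(v)$ pays for it. This proves (R1), and shows that the account is nondecreasing. Again by (4) and (5),
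$$\alpha V_t-\Phi(t)\ge(1+\varepsilon)S(V_t)-\varepsilon S(V_t)=S(V_t).$$
The expected weight of the tree is at most $w(v)+S(V_t)/K$, so (R2) holds.

*Step 4: comparison with the optimum.* Put $H(t)=F_v(s,t)-w(v)$ and $H(s-1)=0$. We show by induction on $t$ that if $\alpha cF_v(s,t)\le\Lambda$, then $V_t$ exists and $V_t\le cH(t)$. In particular $V_t\le\Lambda$, so the run is not stopped. By (1), the hypothesis for $t$ implies the hypothesis for all earlier times.

Take an optimal history on $[s,t]$. Let $u$ be the successor it uses at time $t$, and let $[\sigma,t]$ be the longest final interval on which it uses $u$. The entire subtree at $u$ is new at time $\sigma$, so
$$H(t)\ge H(\sigma-1)+F_u(\sigma,t).$$
Put $x=cF_u(\sigma,t)$, which is at most $\Lambda$. By (1) and the goodness of $u$, we have $a_u(\sigma',t)\le x$ for all $\sigma'\in[\sigma,t]$. Every $y\ge V_{\sigma-1}$ has $\sigma(y)\ge\sigma$. Hence, for $z\ge V_{t-1}$,
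$$M(z)\ge\int_{V_{\sigma-1}}^z\frac{p(z-y)^{p-1}}{x^p}\,dy=\left(\frac{z-V_{\sigma-1}}x\right)^p.$$
Since $M(V_{t-1})\le1$, the number $V_t$ exists, and
$$V_t\le V_{\sigma-1}+x\le cH(\sigma-1)+cF_u(\sigma,t)\le cH(t).$$
This completes the induction. Finally,
$$a_v(s,t)\le Kw(v)+\alpha cH(t)\le\alpha cF_v(s,t).\qquad∎$$

## 5.3 Long sequences and unknown height

Fix a root $v_0$. Let $b_h\ge2$ be the least integer that bounds the out-degrees and weights of all nodes within distance $h$ of $v_0$. Let $K_h$ be the constant $K$ of Section 5.2 for $h$ and $b_h$. Note that $K_h\ge h(h+2)$.

Let $\mathrm{OPT}_h(t)$ be the least cost of a history for $v_0$ on $[1,t]$ whose trees have height at most $h$. It is $\infty$ if there is no such history.

**Lemma 5.3.1 (Restarts).** For every $h\ge1$, the root has a $K_h$-run with start $1$ and account $a_h(t)\le84K_h\,\mathrm{OPT}_h(t)$.

**Proof.** Form a finite acyclic graph on the pairs $(v,k)$ reachable from $(v_0,h)$ as follows. The pair has the type and weight of $v$. For $k>0$, its successors are the pairs $(u,k-1)$ with $u$ a successor of $v$. If $k=0$ and $v$ has successors, the pair is instead an OR node without successors.

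The proof trees for $(v_0,h)$ are exactly the proof trees for $v_0$ of height at most $h$. Each has weight at most $W$. An OR node without successors is $K$-good, because it has no history. By Lemmas 5.2.1 and 5.2.2, the node $(v,k)$ is $\alpha^kK$-good. So the root is $c$-good for $c=21K$, and $\Lambda=2cW$. Write $F$ for its optimal cost function.

Start its run at time $s_1=1$. When the run started at $s_i$ is first not alive, call that time $s_{i+1}$ and start a new run there. If a new run is not alive even at its start, stop for good. As the account, use the current run's account plus the last finite accounts of all earlier runs. This is a $K$-run.

Suppose $\mathrm{OPT}_h(t)<\infty$. Then $F(\tau,\tau)\le W$ for $\tau\le t$, so we have not stopped by time $t$. Let $\ell$ be the number of restarts up to then.

If $\ell=0$, the two conditions of goodness give $a_h(t)\le\min\{\Lambda,cF(1,t)\}\le c\,\mathrm{OPT}_h(t)$.

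If $\ell\ge1$, goodness gives $F(s_i,s_{i+1})>2W$ for each $i\le\ell$. The tree that an optimal history on $[1,t]$ holds at time $s_i$ weighs at most $W$. That history therefore pays more than $W$ during $(s_i,s_{i+1}]$. These intervals are disjoint, so
$$a_h(t)\le(\ell+1)\Lambda\le4c\,\ell W\le4c\,\mathrm{OPT}_h(t).\qquad∎$$

**Theorem 5.3.1 (Proof maintenance).** Suppose that $v_0$ has a valid proof tree in each of $D_1,D_2,\dots$. There is a randomized online procedure that produces valid proof trees $P_1,P_2,\dots$ such that, for all $t$ and all $h\ge1$,
$$\mathbb E\operatorname{cost}(P_1,\dots,P_t)\le1512\,K_h\,\mathrm{OPT}_h(t).$$

**Proof.** Mix the runs of Lemma 5.3.1, giving run $h$ the exponent $h+1$. At time $t$, put
$$\rho_h=\frac z{a_h(t)},\qquad m_h(z)=\max\{0,\ \rho_h^{h+1}-2^{-h-1}\}.$$
Since $a_h(t)\ge h^2$, only indices with $h^2<2z$ have $m_h(z)>0$. Some $a_h(t)$ is finite, so $\sum_hm_h(z)$ is continuous, nondecreasing and unbounded.

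Put $V_0=0$. Accounts are nondecreasing, so $\sum_h m_h(V_{t-1})\le1$. Let $V_t$ be the least $z\ge V_{t-1}$ with $\sum_hm_h(z)=1$. Put $q_h(t)=m_h(V_t)$ and $\tilde q_h(t)=m_h(V_{t-1})$. Condition (2) holds because
$$\max\{0,\lambda x-d\}\le\lambda\max\{0,x-d\}\qquad\text{for }0\le\lambda\le1\text{ and }x,d\ge0.$$

The right side of (3) equals
$$\int_{V_{t-1}}^{V_t}\sum_{h:\ \rho_h>1/2}(h+1)\left(\frac1h+\frac1{K_h}\right)\rho_h^h\,dz.$$
The coefficient of $\rho_h^h$ is at most $3$. For $\rho_h>1/2$ we have $\rho_h^h\le2(m_h(z)+2^{-h-1})$. So the integrand is at most $6(1+\frac12)=9$.

Summing (3) over time bounds the expected cost by $9V_t$. Finally, $m_h(V_t)\le1$ implies $V_t\le2a_h(t)$ for every $h$. Now apply Lemma 5.3.1. ∎

All accounts and probabilities are real algebraic numbers, and only finitely many are needed at each time. They can therefore be computed exactly. We treat a draw from a computed finite distribution as a primitive operation. When implemented with fair coins, it ends with probability one.

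# 6 SLDNF Proofs and Proof Trees

We give two graphs to which Theorem 5.3.1 applies. Both depend on the pool but not on the current database.

## 6.1 The SLDNF graph

**Definition 6.1.1.** For every goal $G$ there are nodes $G^+$ and $G^-$, which stand for success and finite failure. For the empty goal, $\Box^+$ is an AND node and $\Box^-$ is an OR node, both without successors. For any other goal, both are OR nodes, and each executable literal of $G$ contributes successors as follows.

1. Let the literal be an atom $A$. For each $C\in U$ whose head unifies with $A$, let $G_C$ be the resolvent. Clauses are renamed apart in a fixed way.
   - $G^+$ has the successor $\mathrm{AND}([C\in D],G_C^+)$ for each such $C$.
   - $G^-$ has one successor. It is the AND, over all such $C$, of the nodes $\mathrm{OR}\bigl([C\notin D],\mathrm{AND}([C\in D],G_C^-)\bigr)$.
2. Let the literal be a ground literal $\neg A$, and let $G'$ be $G$ without it.
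   - $G^+$ has the successor $\mathrm{AND}((\leftarrow A)^-,G'^+)$.
   - $G^-$ has the successors $(\leftarrow A)^+$ and $\mathrm{AND}((\leftarrow A)^-,G'^-)$.

The root is $(\leftarrow ic)^+$.

**Lemma 6.1.1 (Soundness and completeness).** The node $G^+$ has a proof tree valid in $D$ if and only if $D\cup\{G\}$ has an SLDNF refutation under some safe selection. The same holds for $G^-$ and finitely failed SLDNF trees.

**Proof.** The successors list the cases in the inductive definition of refutations and finitely failed trees.

A refutation starts either with a resolution step using a clause of $D$, or with the removal of a literal $\neg A$ for which $\leftarrow A$ fails finitely. These are the successors of $G^+$.

In a finitely failed tree, a selected atom requires a finitely failed subtree for every applicable clause of $D$. The tests single out exactly these clauses. A selected literal $\neg A$ either ends the branch, if $\leftarrow A$ has a refutation, or is removed, if $\leftarrow A$ fails finitely. These are the successors of $G^-$.

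Both directions follow by simultaneous induction on size, counting subsidiary refutations and trees. ∎

A valid proof tree is thus an SLDNF proof with its subsidiary proofs attached where they are used. Each goal is followed by at most $3|U|+1$ auxiliary nodes, some of which record absent clauses. To discount these, give goal nodes weight $|U|$ and all other nodes weight $1$. The weight of a tree is then proportional to its number of goals, within a factor $5$.

## 6.2 The ground graph

Let $U$ be function-free, and fix a finite nonempty set of constants containing those of $U$. For this graph, satisfaction refers to the completion of the ground instantiation of $D$ over these constants.

**Definition 6.2.1.** Every ground atom $A$ is an OR node, and $\neg A$ is an AND node. For every ground instance $A\leftarrow L_1\wedge\dots\wedge L_k$ of a clause $C\in U$:

- $A$ has the successor $\mathrm{AND}([C\in D],L_1,\dots,L_k)$;
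- $\neg A$ has the successor $\mathrm{OR}([C\notin D],\overline L_1,\dots,\overline L_k)$, where $\overline L$ is the complement of $L$.

The root is $ic$.

This graph is finite. As in Decker's trees, the literals of a clause body have separate subproofs. The next lemma is a finite case of results in [Kunen, 1989]. We include the short proof.

**Lemma 6.2.1 (Soundness and completeness).** A strict database $D$ satisfies the constraint if and only if $ic$ has a proof tree valid in $D$.

**Proof.** By induction on the tree, a literal with a valid proof tree holds in every model of the completion.

For the converse, consider the strongly connected components of the dependency graph of the ground atoms. Call a component *even* or *odd* if it is reached from $ic$ through an even or odd number of negations. By strictness and stratification, no component is both.

Assign truth values to the components from the bottom up. By stratification, the clauses of a component define a monotone operator once the lower components are fixed. Take its greatest fixpoint if the component is odd, and its least fixpoint otherwise. The result is a model of the completion.

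We claim that there is a valid proof tree for every true atom of an even component, and for the negation of every false atom of an odd component. Use induction over the components and the steps of the fixpoint iterations. An atom of an even component is added because some clause instance has a true body. An atom of an odd component is removed because every instance of a clause of $D$ with that head has a false body literal. In both cases the required subproofs exist by the induction hypothesis.

If $D$ satisfies the constraint, then $ic$ is true in this model. Its component is even, so it has a valid proof tree. ∎

# 7 Integrity Checking by Proof Trees

## 7.1 Proof modification

The following procedure is called first for the initial database and then for the result $D$ of each proposed update. It stores the accepted databases $D_1,D_2,\dots$ and the state of the procedure of Theorem 5.3.1.

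**Algorithm 7.1.1** *check*$(D)$

1. Determine the verdict.
   - *SLDNF graph.* For $k=1,2,\dots$, test whether $(\leftarrow ic)^+$ or $(\leftarrow ic)^-$ has a valid proof tree of height at most $k$. Accept in the first case and reject in the second.
   - *Ground graph.* Compute the nodes that have valid proof trees by fixpoint iteration. Accept if $ic$ is among them, and reject otherwise.
2. On rejection, return "constraint violated" and keep the previous state.
3. On acceptance, append $D$ to the accepted sequence. Perform the next step of the procedure of Theorem 5.3.1 and return its tree.

**Theorem 7.1.1 (Main theorem).** Let $U$ be a finite pool, and let the proposed databases be stratified subsets of $U$, chosen independently of the procedure's random choices. Use the SLDNF graph, or use the ground graph if $U$ is function-free and the databases are strict. The weights are arbitrary, subject to Definition 2.2.1.

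1. **Termination.** With the ground graph, *check* always terminates. With the SLDNF graph, it terminates whenever $D\cup\{\leftarrow ic\}$ has an SLDNF refutation or a finitely failed SLDNF tree under some safe selection.
2. **Correctness.** If *check* terminates, it returns a valid proof tree if and only if $D$ satisfies the constraint.
3. **Reuse.** Let $P_1,\dots,P_t$ be the trees returned for the accepted databases. Let $P_1^*,\dots,P_t^*$ be any valid proof trees for the same databases, all of height at most $h$, where $h\ge1$. Let $b\ge2$ bound the out-degrees and weights within distance $h$ of the root. Then, with an absolute implied constant,
$$\mathbb E\operatorname{cost}(P_1,\dots,P_t)\le O\bigl(h^2\log(bh)\bigr)\cdot\operatorname{cost}(P^*_1,\dots,P^*_t).$$

**Proof.** For the ground graph, step 1 is a finite computation, and its verdict is correct by Lemma 6.2.1.

The SLDNF graph is finitely branching, so each test in step 1 is finite. By Lemma 6.1.1, the search ends under the stated condition. On acceptance, soundness gives $comp(D)\models ic$. On rejection it gives $comp(D)\models\neg ic$. Since $comp(D)$ has a model, it follows that $comp(D)\not\models ic$.

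The verdicts use no randomness. Hence the accepted sequence is independent of the random choices, and each of its members has a valid proof tree. Theorem 5.3.1 now gives the termination of step 3, the validity of its output and the bound. ∎

**Remark 7.1.1.** Decker's algorithm ends either with a proof tree, which yields an SLDNF refutation by his Satz 6.2.1, or with a finitely failed attempt to prove the constraint. So *check*, with the SLDNF graph, terminates whenever his algorithm does.

Knowledge of the pool matters only for part 3. If a clause outside $U$ arrives, one can enlarge $U$ and begin again, and parts 1 and 2 remain true.

## 7.2 Limits of reuse

An online procedure is *$\gamma$-competitive* on a graph if there is a constant $\kappa$ with the following property. On every sequence of databases that satisfy the constraint, its expected cost is at most $\gamma$ times the least cost of a history, plus $\kappa$. The procedure may be tailored to the graph and may use unlimited time.

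**Theorem 7.2.1 (Lower bounds).** There is a constant $h_0$ such that, for all $h\ge h_0$ and $b\ge2$, each of the following holds for some pool.

1. Every deterministic $\gamma$-competitive procedure has $\gamma\ge b^{\Omega(h)}$.
2. Every randomized $\gamma$-competitive procedure has $\gamma=\Omega(\min\{h^2\log b,\,b\})$.

The pools are propositional, non-recursive and strict, and only facts are updated. The bounds hold for both graphs of Chapter 6, with unit weights. All nodes reachable from the root have out-degree at most $b$, and all valid proof trees have height at most $h$.

For $b\ge h^3$ we have $h^2\log b=O(b)$ and $\log(bh)=O(\log b)$. In this range, part 2 matches Theorem 7.1.1.

### From trees to databases

We use finite AND-OR trees $T$ whose root is an OR node and in which every child of an AND node is an OR node. Each leaf may be present or absent. A *solution* contains the root, all children of each of its AND nodes, and one child of each of its OR nodes. It is valid if its leaves are present.

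Introduce an atom for each node of $T$, with $ic$ for the root. For an edge from $v$ to $u$, take the rule $v\leftarrow\neg u$ if one of the two is an AND node, and the rule $v\leftarrow u$ otherwise. The atom of an AND node then says that its conjunction fails. All rules are always in the database. The facts are the present leaves.

In both graphs, valid proof trees correspond one-to-one to valid solutions. For the ground graph this holds because the tests $[C\notin D]$ for rules are false. For the SLDNF graph it holds because every nonempty goal has one literal and $\Box^-$ has no proof tree.

The correspondence increases size and height by at most a constant factor. A new leaf of the solution requires a new test node in the proof tree. If $T$ has out-degree at most $b$, so do the reachable parts of both graphs. It therefore suffices to bound from below the number of new leaves that a procedure chooses.

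### Proof of part 1

Take the complete $b$-ary tree of depth $k=\Theta(h)$ in which all inner nodes are OR nodes. At each step, make all leaves present except the one the procedure used in the previous step. Since the procedure is deterministic, this sequence can be fixed in advance.

The procedure pays at least $1$ per step. Any $b^k-1$ consecutive databases have a common leaf, so the optimum pays $O(k)$ per $b^k-1$ steps. Hence $\gamma=\Omega(b^k/k)$, which is $b^{\Omega(h)}$ for $h\ge h_0$. ∎

### Phases

Suppose all solutions of $T$ have the same number $d$ of leaves. A *phase* is a finite sequence of sets of present leaves such that some single solution is valid throughout.

Let $\mathcal D$ be a finitely supported distribution on phases. Let $\operatorname{val}(\mathcal D)$ be the least expected number of new leaves chosen by a deterministic online procedure, if it may take an initial solution for free before the phase begins. Put
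$$g(T)=\sup_{\mathcal D}\operatorname{val}(\mathcal D)/d.$$
This is finite: a procedure can hold a solution that has been valid throughout the phase so far, and change it only when forced.

**Lemma 7.2.1 (Quitting does not help).** Suppose that a procedure may, on seeing any set of the phase, quit for a price of at least $(g(T)+1)d$. Its expected cost under $\mathcal D$ is still at least $\operatorname{val}(\mathcal D)$.

**Proof.** Condition on a prefix at which it quits. The rest of the sequence, including the current set, is again a random phase. Instead of quitting, follow an optimal procedure for this conditional distribution. Its initial solution costs at most $d$, and the rest costs at most $g(T)d$ in expectation. Doing this at every such prefix gives a procedure that never quits and is no more expensive. ∎

**Lemma 7.2.2 (Amplification).** Let $r,\mu\ge1$ be integers with $r\mu\ge g(T)+1$. Let $T'$ be an OR of $2^r$ *branches*, each an AND of $r\mu$ disjoint copies of $T$. Then
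$$g(T')\ge\left(1+\frac1{\sqrt{12\mu}}\right)g(T).$$

**Proof.** Solutions of $T'$ have $r\mu d$ leaves. Fix a distribution $\mathcal D$ for $T$. We construct a random phase for $T'$ in which branches are gradually eliminated. The leaves of eliminated branches are absent.

An *attack* on a set of surviving branches has two parts.

1. For one step, all leaves of all surviving branches are present.
2. A fresh phase is drawn from $\mathcal D$. It is played simultaneously in one not yet attacked copy of $T$ in each attacked branch. All other leaves of surviving branches stay present.

There are $r$ stages. In each stage, split the surviving branches into two equal halves. Repeatedly toss a fair coin and attack the half it indicates, until one half has been attacked $\mu$ times in this stage. Eliminate that half. Then attack the other half until it too has been attacked $\mu$ times.

One branch survives all stages, and each of its copies of $T$ is attacked exactly once. In each copy, choose a solution that is valid throughout the attack on that copy. Together these form a solution of $T'$ that is always valid. So the sequence is a phase.

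Fix a deterministic procedure. Call an attack a *hit* if, after its first step, the procedure's solution lies in an attacked branch. Changing the branch costs $r\mu d\ge(g(T)+1)d$ new leaves. Restricted to the attacked copy, the procedure is therefore one of those considered in Lemma 7.2.1. Conditional on the past, each hit costs at least $\operatorname{val}(\mathcal D)$ in expectation.

Consider one stage, and let $Z$ be the number of attacks after the elimination. All of these are hits. There are $2\mu-Z$ earlier attacks, and each is a hit with conditional probability $1/2$. The expected number of hits is thus $\mu+\mathbb EZ/2$.

Let $Y_i$ be the simple random walk given by the coin tosses, and let $\tau$ be the number of tosses. Then $Z=|Y_\tau|$ and $\mu\le\tau<2\mu$. Since $|Y_i|$ is a submartingale, optional stopping and Hölder's inequality give
$$\mathbb EZ\ge\mathbb E|Y_\mu|\ge\frac{(\mathbb EY_\mu^2)^{3/2}}{(\mathbb EY_\mu^4)^{1/2}}\ge\sqrt{\mu/3}.$$
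The expected total cost is therefore at least $r\bigl(\mu+\sqrt{\mu/12}\bigr)\operatorname{val}(\mathcal D)$. Divide by $r\mu d$ and take the supremum over $\mathcal D$. ∎

### Proof of part 2

Put $r=\lfloor\log_2b\rfloor$, and let $T_0$ be an OR of $2^r$ leaves. Start with all leaves, and remove a uniformly random half of the remaining ones $r$ times. Each removal forces a change with probability $1/2$, so $g(T_0)\ge r/2$.

Given $T_k$, write $g_k=g(T_k)$ and $z_k=g_k/r$. Obtain $T_{k+1}$ from Lemma 7.2.2 with $\mu_k=\lceil(g_k+1)/r\rceil$. Inductively $z_k\ge1/2$, so $\mu_k\le z_k+2\le5z_k$. Hence
$$z_{k+1}\ge z_k+\sqrt{z_k/60}\ge z_k+\frac{\sqrt{z_k}}8\ge\left(\sqrt{z_k}+\frac1{20}\right)^2.$$
It follows that $g_k\ge rk^2/400$.

The tree $T_k$ has height $2k+1$. The new AND nodes of $T_{k+1}$ have $r\mu_k\le5g_k$ children. Continue the construction until $g_k>b/5$, or until $k$ reaches the value $\Theta(h)$ permitted by the height bound. The resulting tree $T$ has out-degree at most $b$, and
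$$g(T)=\Omega(\min\{h^2\log b,\,b\}).$$

Every AND node has at least two children. By induction, a solution with $d$ leaves therefore has at most $4d-2$ nodes.

Choose $\mathcal D$ with $\operatorname{val}(\mathcal D)\ge g(T)d/2$, and concatenate $N$ independent phases. The optimum uses one solution per phase and pays $O(Nd)$. Every deterministic procedure pays at least $Ng(T)d/2$ in expectation. Averaging over its random choices, so does every randomized procedure. Letting $N\to\infty$ gives $\gamma=\Omega(g(T))$. ∎

# 8 Summary and Outlook

## 8.1 Reuse of proofs

For a known finite pool and updates fixed in advance, a stored proof of a constraint can be maintained at an expected cost within $O(h^2\log(bh))$ of the best history of height at most $h$. This is optimal for $b\ge h^3$, and randomization is necessary to avoid a loss exponential in $h$. For smaller $b$ a gap remains between our bounds.

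## 8.2 Fixed recursive programs

The lower bounds use pools whose size is at least exponential in $h$. A fixed recursive function-free program has only polynomially many ground atoms, which recur at many places in its proofs. We do not know whether this permits a better dependence on $h$.

## 8.3 Evaluation methods

Our procedure keeps an account for every relevant node and every starting time, and recomputes these after each accepted update. It remains open whether the same guarantee is possible with running time close to the number of nodes changed.

# References

- K. R. Apt, H. A. Blair, A. Walker (1988). Towards a theory of declarative knowledge. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann.
- K. R. Apt, J.-M. Pugin (1987). Maintenance of stratified databases viewed as a belief revision system. *PODS*.
- Y. Bartal, A. Blum, C. Burch, A. Tomkins (1997). A polylog(n)-competitive algorithm for metrical task systems. *STOC*.
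- S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak (2023). Chasing positive bodies. *FOCS*. arXiv:2304.01889.
- A. Borodin, N. Linial, M. Saks (1992). An optimal on-line algorithm for metrical task system. *J. ACM* 39.
- S. Bubeck, C. Coester, Y. Rabani (2023). The randomized k-server conjecture is false! *STOC*. arXiv:2211.05753.
- S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee (2021). Metrical task systems on trees via mirror descent and unfair gluing. *SIAM J. Comput.* 50. arXiv:1807.04404.
- S. Decker (1994). *Überprüfung von Integritätsbedingungen in Deduktiven Datenbanken*. Diplomarbeit, Universität Kaiserslautern. arXiv:2304.09944.
- J. Doyle (1979). A truth maintenance system. *Artificial Intelligence* 12.
- A. Fiat, M. Mendel (2003). Better algorithms for unfair metrical task systems and applications. *SIAM J. Comput.* 32.
- S. Geulen, B. Vöcking, M. Winkler (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.
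- U. Griefahn, S. Lüttringhaus (1990). Top-down integrity constraint checking for deductive databases. *ICLP*.
- A. Gupta, I. S. Mumick, V. S. Subrahmanian (1993). Maintaining views incrementally. *SIGMOD*.
- E. Hazan, C. Seshadhri (2009). Efficient learning algorithms for changing environments. *ICML*.
- K. Kunen (1989). Signed data dependencies in logic programs. *J. Logic Programming* 7.
- J. W. Lloyd (1987). *Foundations of Logic Programming*, 2nd edition. Springer.
- J. W. Lloyd, E. A. Sonenberg, R. W. Topor (1987). Integrity constraint checking in stratified databases. *J. Logic Programming* 4.
- B. Motik, Y. Nenov, R. Piro, I. Horrocks (2019). Maintenance of Datalog materialisations revisited. *Artificial Intelligence* 269.
- J.-M. Nicolas (1982). Logic for improving integrity checking in relational data bases. *Acta Informatica* 18.
- S. Seiden (1999). Unfair problems and randomized algorithms for metrical task systems. *Information and Computation* 148.
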